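# Activation Prompts Revisited: Constantly Many Samples Suffice at Every Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

An activation prompt (AP) adapts a frozen network by adding a trainable perturbation to the input of one layer. For a two-layer vision Transformer (ViT) with $P$ tokens and noise level $O(1/P)$, Zhang et al. (2026) state that SGD generalizes from $\Theta(P)$ samples at the first layer and from $\Theta(P^2\log P)$ samples at the second. We reduce both bounds to $O(1)$, using large steps and balanced batches. The result holds at every layer of a ViT of any fixed depth, and extends to noise $P^{-1/2-\kappa}$ with $O(\log P)$ samples. At the first layer, one step on an ordinary batch of $O(\log^2P)$ samples tolerates noise $(\log P)^{-2}$. We also prove two layer separations that hold for every training algorithm. At noise $\Theta(P^{-1/2})$, every prompt after the first layer has constant error. In a two-layer ViT, a constant margin needs a prompt of size $\Omega(\sqrt P)$ at the second layer, whereas $O(\log P)$ suffices at the first.

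## 1 Introduction

Visual prompting adapts a pretrained model by learning a change to its input (Bahng et al., 2022). Zhang et al. (2026) moved this change to intermediate layers and observed that ViTs do best when it is placed early. Their Theorem 1 explains the observation by two sample sizes: $N_1=\Theta(P)$ for the first layer and $N_2=\Theta(P^2\log P)$ for the second. Both are sufficient conditions, so they leave a question open.

> **(Q)** How few samples can train an activation prompt, and what provably distinguishes a shallow prompt from a deep one?

That theorem is the **closest result** to ours, and we keep its network, its prompts and its measure of generalization. There are three differences. *First*, we analyze a few large steps on balanced batches in place of a long sequence of updates. *Second*, our deep prompts work by another mechanism. They turn four positions into attention sinks, which amplify a weak label signal carried by all the other tokens. *Third*, we compare layers through lower bounds that apply to all prompts.

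Our **contributions** are as follows.

- For noise $O(1/P)$, a number of samples independent of $P$ suffices at every layer and every fixed depth (Theorem 1).
- At the first layer, ordinary SGD reaches a constant margin from $O(\log^2P)$ samples, under much larger noise (Theorem 2(i)).
- Deep prompts fail at noise $\Theta(P^{-1/2})$, and need polynomial size to reach a constant margin (Theorem 2(ii) and (iii)).

## 2 Related Work

**Theory of prompt tuning.** The model of Zhang et al. (2026) builds on Li et al. (2023). Oymak et al. (2023) and Barnfield et al. (2025) show that a few gradient steps teach one attention layer to select relevant tokens. They train a query vector and a readout, whereas here only an additive prompt inside a frozen multilayer network is trained. Wang et al. (2023) and Petrov et al. (2024) prove limits on the expressive power of prepended prompts.

**Optimization.** Learning features in one large step is an idea of Ba et al. (2022) and Damian et al. (2022). Balancing label–background groups is common in robust training (Sagawa et al., 2020). Geometrically decreasing steps are classical (Goffin, 1977). The direction of our first update, which suppresses the background, was identified by Zhang et al. (2026).

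**Collapse and sinks.** Dong et al. (2021) proved that pure attention contracts tokens at a cubic rate per layer. Lemma 1 identifies the leading term of this contraction for the present data. The Lipschitz bound used in Theorem 2(iii) is standard (see Castin et al., 2024). The term *attention sink* is from Xiao et al. (2024).

## 3 Balanced SGD: Design and Rationale

**Notation.** We write $|\cdot|$ for the Euclidean norm. For a sequence of tokens $Y$, let $\|Y\|=\max_j|Y_j|$ and $\bar Y=P^{-1}\sum_jY_j$. The parameters $d,L,\zeta,b_l,\kappa$ below are fixed, and $P$ is sufficiently large. Positive constants $c,C$ depend only on the fixed parameters.

**Data assumption.** The unit vectors $v_1,\dots,v_4\in\mathbb R^d$ are pairwise orthogonal, except that $\langle v_3,v_4\rangle=\zeta\in(-1,0)$. Draw a label $y\in\{\pm1\}$, a background $g\in\{3,4\}$ and a signal position $J\in[P]$, uniformly and independently. With the convention $v_{-1}=v_2$, the tokens are
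$$x_J=v_y+\epsilon_J,\qquad x_j=v_g+\epsilon_j\quad(j\ne J),$$
where the $\epsilon_j\sim\mathcal N(0,\sigma^2I_d)$ are independent.

Fix $\kappa\in(0,1/2)$, and put $\Lambda=P^{\kappa/4}$ and $\tilde\epsilon=(P-1)^{-1}\sum_{j\ne J}\epsilon_j$. A sample is *typical* if
$$\|\epsilon\|\le\sigma\Lambda,\qquad|\tilde\epsilon|\le\sigma\Lambda/\sqrt P,\qquad\sum_j|\epsilon_j|^2\le2dP\sigma^2.$$
By Gaussian and chi-squared tail bounds, a sample is atypical with probability at most $\exp(-cP^{\kappa/2})$.

**Pretrained model assumption.** Define
$$\mathrm{Att}_b(Y)_k=\sum_ja_{kj}Y_j,\qquad a_{kj}=\frac{e^{b\langle Y_j,Y_k\rangle}}{\sum_{i}e^{b\langle Y_i,Y_k\rangle}}.$$
Let $V=[v_1,\dots,v_4]$, $s=(1,-1,1,-1)$ and $b_1,\dots,b_L>0$. The network is
$$z^{(1)}=\mathrm{ReLU}\big(V^\top\mathrm{Att}_{b_1}(x)\big),\quad z^{(l)}=\mathrm{ReLU}\big(\mathrm{Att}_{b_l}(z^{(l-1)})\big),\quad f=\tfrac14\langle s,\bar z^{(L)}\rangle.$$
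We call the coordinates of $\mathbb R^4$ *channels*, with basis $e_1,\dots,e_4$ and $e_{-1}=e_2$.

For $L=2$ and $b_l=\beta_l^2$, this is the model of Zhang et al. (2026, Appendix C) in the form used in their proofs. There each image has one background, and the hidden patterns are orthonormal. Their permutation matrices reorder keys and values together, which does not affect the output. We have merged identical neurons and specified the law of $(y,g,J)$.

**Problem setup.** An AP at layer $h$ is a sequence $\delta=(\delta_1,\dots,\delta_P)$ added to the input of layer $h$. The loss is $\ell=\max\{0,1/P-yf\}$. The *risk* is $\mathbb E\ell$, and the *error* is $\Pr(yf\le0)$. For $\sigma>0$ both classes have positive densities, so neither quantity can be exactly zero, and we give explicit bounds. Training starts at $\delta=0$ and uses the usual convention $\mathrm{ReLU}'(0)=0$.

**The algorithm.** The *signature* of a sample is the set of nonzero channels in the unprompted output $z^{(L)}$. If it contains exactly one of the channels $3,4$, that channel and the label form the sample's *type*. A sample is *clean* if its signature has two elements.

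*Balanced SGD* forms each batch by drawing fresh samples until it has $B/4$ of each of the four types. The first batch accepts only clean samples. It then takes an ordinary gradient step on the average loss of the batch. The sample count $N$ includes all discarded samples.

**Why this design.** Two obstacles must be overcome.

**Proposition 1.**

1. Let $\sigma\le P^{-1/2-\kappa}$. If SGD on typical samples reaches error at most $1/4$, then its step sizes satisfy $\sum_t\eta_t\ge cP$.
2. Let $L=h=2$, $\sigma=0$ and $e^{b_1}\le4$. No prompt with $\delta_1=\dots=\delta_P$ has zero risk.

The proof is in Appendix A.2. By part 1, one-pass training from $o(P)$ samples requires large steps. By part 2, a deep prompt must in general vary with the position. The position-dependent part of the gradient is much smaller than its common part. Balancing cancels the common part and makes a very large step safe.

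## 4 Theoretical Analyses for Sample Complexity and Layer Effects

We first describe the tokens that a deep prompt receives. Put
$$\omega=e_y-e_g,\qquad\nu=\sigma+P\sigma^2+P^{-2}.$$

**Lemma 1.** Let $\sigma\le P^{-1/2-\kappa}$. There are numbers $r_l=\Theta(P^{-(3^l-1)/2})$, depending only on $P$ and $b_1,\dots,b_l$, such that for every typical sample the unprompted tokens $z=z^{(l)}$ satisfy:

- (a) $|z_j-z_k|\le Cr_l|x_j-x_k|$ for all $j,k$;
- (b) $z_J-z_k=r_l\big(\omega+O(|\epsilon_J|+|\epsilon_k|+\nu)\big)$ for $k\ne J$;
- (c) $z_j=e_g+O(1/P)$ for all $j$, and $\bar z=e_g+e^{-b_1}\omega/P+o(1/P)$.

A typical sample has type $(y,g)$, and its channel $e_y$ is positive at every token. Given $(y,g)$, a sample is clean with probability at least $1/2-o(1)$.

Thus the signal token almost merges with the others, but the direction in which it differs survives. This is enough for learning.

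**Theorem 1.** Let $h\in[L]$, $\sigma\le P^{-1/2-\kappa}$ and $P^{-1/2}\le\rho\le1/2$. There are a constant batch size and deterministic step sizes with the following property. With probability at least $1-\rho$, balanced SGD draws at most $N$ samples and returns an AP at layer $h$ with $\|\delta\|=O(\log P)$ whose risk and error are at most $\exp(-P^{\kappa/4})$. Both are zero if $\sigma=0$. The sample size is as follows.

- (i) If $h=1$, one step suffices and $N=O(\log(1/\rho))$.
- (ii) If $h\ge2$ and $\sigma\le c/(P\sqrt{\log(e/\rho)})$, two steps with $B=4$ suffice and $N=O(\log(1/\rho))$.
- (iii) For $h\ge2$ in general, $N=O\big(\log(2+P\sigma)+\log(1/\rho)\big)$. Steps after the second use a hinge threshold $\mathrm{polylog}(P)/P$. The risk is still measured with $\ell$.

For $\sigma=O(1/P)$ and fixed confidence, the theorem replaces both $\Theta(P)$ and $\Theta(P^2\log P)$ by $O(1)$. For $L=2$, the largest step size we use is $\Theta(P)$ at the first layer and $\Theta(P^2\log P)$ at the second. The two earlier scales therefore reappear as step sizes.

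The proof is in Appendix A.4. At a deep layer, the first step switches off the background channels. The second writes vectors of length $\Theta(\log P)$ at the four signal positions of its batch. An ordinary token then divides its attention between two of these positions, which carry opposite labels. Its own label signal, of size $1/P$, tilts the division and is amplified by a factor $\Omega(\log^2P)$. Later steps only remove an offset caused by noise in the second batch.

The first layer nevertheless has an advantage.

**Theorem 2.**

- (i) Let $h=1$, $\sigma\le(\log P)^{-2}$ and $P^{-1/2}\le\rho\le1/2$. With probability at least $1-\rho$, one SGD step on an unfiltered i.i.d. batch of size $O(\log^2P\,\log(1/\rho))$ gives $\|\delta\|=O(\log P)$ and
$$\max\{\Pr(yf<1/5),\ \mathbb E\ell\}\le\exp\big(-c/(\sigma\log P)^2\big).$$
- (ii) Let $h\ge2$ and $\sigma=\sigma_0/\sqrt P$ for fixed $\sigma_0>0$. Every prompt has error at least $c(\sigma_0)>0$. The same holds for every classifier that depends only on $z^{(1)}$.
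- (iii) Let $h\ge2$ and $\sigma\le P^{-1/2-\kappa}$. If $\Pr(yf\ge m)\ge2/3$, then
$$m\le C(1+\|\delta\|)^{2(L-h+1)}/P.$$

The proof is in Appendix A.5. Part (ii) shows that the noise exponent $1/2$ in Theorem 1 cannot be improved for $h\ge2$. At that noise level the first layer learns from $O(\log^2P)$ samples, while no number of samples helps a deeper layer. Parts (i) and (iii) separate the layers already at $\sigma=O(1/P)$. For $L=2$, margin $1/5$ is reached with size $O(\log P)$ at the first layer and requires size $\Omega(\sqrt P)$ at the second.

**Limitations and discussions.** As in the earlier theorem, the network has no residual connections or normalization, and the task is fixed, so $N$ measures the cost of an algorithm. Our deep-layer guarantee relies on filtered batches and, outside case (ii), on a raised training threshold. We do not know whether unfiltered SGD achieves the same guarantee with high probability. We report no experiments.

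## 5 Conclusion

In the ViT model of Zhang et al. (2026), an activation prompt can be trained at any layer from a number of samples independent of the number of tokens. The first layer is still preferable in two senses that do not depend on the optimizer: it succeeds at a noise level where all deeper prompts fail, and it reaches a constant margin with a much smaller prompt.

# Appendix

## A Theoretical details

All $o(\cdot)$ terms are uniform over the admissible $\sigma$ and $\rho$ and over the samples under consideration.

### A.1 Properties of the architecture

Let $\Phi(Y)=4f$, viewed as a function of the prompted input $Y$ of layer $h$. A sample is *active* if its loss is positive. One step adds
$$\frac{\eta}{4B}\sum_{i\text{ active}}y_i\nabla\Phi(Y^i)$$
to the prompt. We use four facts.

**(F1) Backpropagation.** Fix the tokens $Y$ of an attention layer. Its output for a query $q$ has Jacobian $b\Sigma(q)$, where $\Sigma(q)$ is the covariance of the tokens under the attention weights of $q$. Write $w_k=\mathrm{Att}_b(Y)_k$ and $\Sigma_k=\Sigma(Y_k)$. If $p_k$ is the gradient with respect to $w_k$, then the gradient with respect to $Y_j$ is
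$$\sum_ka_{kj}\big[p_k+b\langle p_k,Y_j-w_k\rangle Y_k\big]+b\Sigma_jp_j.\tag{1}$$
The three terms come from the value, the key and the query. Their sum over $j$ is $\sum_k(I+b\Sigma_k)p_k$.

**(F2) The ReLUs after layer $h$ may be deleted.** Their inputs are nonnegative, so the output is unchanged. Since attention weights are positive, such a ReLU has derivative zero only in a channel that vanishes at all tokens. By (1), the gradient in that channel affects no other channel, and the ReLU of layer $h$ removes it in any case.

**(F3) Nearly equal tokens.** Suppose the outputs of layer $h$ are bounded and lie within distance $\tau=O(1)$ of each other. The same then holds in all later layers, where $Pa_{kj}=1+O(\tau)$. Backward induction with (1) shows that the gradient of $\Phi$ with respect to each output of layer $h$ is $(s+O(\tau))/P$.

**(F4) Smoothness.** On $\{\|Y\|\le R\}$ with $R\ge1$, the first two derivatives of $\mathrm{Att}_b$ are bounded by $CR^2$ and $CR^3$ in the norm $\|\cdot\|$. Indeed, the first two derivatives of the scores are $O(R)$ and $O(1)$. Those of softmax, as a map from $\ell_\infty$ to $\ell_1$, are bounded independently of $P$.

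### A.2 Proof of Proposition 1

For part 1, while $\|\delta\|\le1$ all tokens are bounded and all attention weights are $O(1/P)$. Then (1) gives $\|\nabla\Phi\|\le C/P$. If $\sum_t\eta_t<cP$, the final prompt therefore has $\|\delta\|\le Cc$. For small $c$, Lemma 1(c) and (F4) show that $f$ has the sign of $\langle s,e_g\rangle$ on typical samples. The error is then $1/2-o(1)$.

For part 2, put
$$\lambda_\pm=\frac{e^{\pm b_1}}{e^{\pm b_1}+P-1}.$$
Without noise, the outputs of layer 1 are $e_g+\lambda_\pm\omega$. With a constant prompt, each pre-activation of layer 2 is thus $\delta_1+e_g+\lambda\omega$ for some $\lambda\in[0,\lambda_+]$. Flipping the label changes it by $\lambda e_1-\lambda'e_2-(\lambda-\lambda')e_g$, up to sign. This vector has $\ell_1$ norm at most $2\lambda_+<8/P$. So $f$ changes by less than $2/P$, and the two labels cannot both have zero loss. ∎

### A.3 Proof of Lemma 1

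**The first layer.** For a bounded query $q$, the weights of the keys $j\ne J$ are proportional to $e^{b_1\langle\epsilon_j,q\rangle}=1+O(|\epsilon_j|)$. These factors have average $1+O(\sigma)$, and the corresponding weighted mean of the $\epsilon_j$ is $\tilde\epsilon+O(\sigma^2)$. Hence
$$w_k=v_g+\tilde\epsilon+a_{kJ}(v_y-v_g+\epsilon_J-\tilde\epsilon)+O(\sigma^2),\tag{2}$$
where, with $\lambda_\pm$ as above,
$$a_{JJ}=\lambda_+\big(1+O(|\epsilon_J|+\sigma)\big),\qquad a_{kJ}=\lambda_-\big(1+O(|\epsilon_J|+|\epsilon_k|+\sigma)\big)\quad(k\ne J).$$
So far we have used only $\sigma=o(1)$, $\|\epsilon\|\le1$ and $\sum_j|\epsilon_j|^2\le2dP\sigma^2$.

Set $r_1=\lambda_+-\lambda_-=\Theta(1/P)$. For a typical sample, $|\tilde\epsilon|+\sigma^2=o(1/P)$. Therefore channels $e_y$ and $e_g$ are positive at every token. The other background channel has pre-activation $\zeta+o(1)<0$. In channel $e_{-y}$ the pre-activations are $o(1/P)$, and they differ between tokens by $O(r_1(|\epsilon_J|+\nu))$. Since ReLU is 1-Lipschitz, (2) gives (b) and (c). Also $\Sigma(q)=O(1/P+\sigma^2)=O(r_1)$ for bounded $q$, so (F1) gives (a).

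Later layers do not change the set of nonzero channels, so the type is $(y,g)$. If $\sigma=0$, every sample is clean. Otherwise (2) gives, uniformly in $k$,
$$\langle v_{-y},w_k\rangle=\langle v_{-y},\tilde\epsilon\rangle+o(\sigma/\sqrt P).$$
The first term is $\mathcal N(0,\sigma^2/(P-1))$. Thus all these pre-activations are negative with probability $1/2-o(1)$.

**The induction.** Assume (a)–(c) for layer $l$, and write $r=r_l$ and $b=b_{l+1}$. Let $q$ lie in the convex hull of the $z_j$, with attention weights $a_j$. Since $q=e_g+O(1/P)$, part (b) gives
$$\langle z_J-z_k,q\rangle=-r+O\big(r(|\epsilon_J|+|\epsilon_k|+\nu+1/P)\big).$$
As $r/P=O(\nu)$, it follows that $a_J=\hat a\,(1+O(|\epsilon_J|+\nu))$, where $\hat a=e^{-br}/(e^{-br}+P-1)$. Now use
$$\Sigma(q)=\sum_{j<k}a_ja_k(z_j-z_k)(z_j-z_k)^\top.$$
All weights are $O(1/P)$. By (a), the pairs not containing $J$ contribute $O(r^2\sigma^2)=O(r^2\nu/P)$. Applying (b) to the other pairs gives
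$$\Sigma(q)=\hat a(1-\hat a)r^2\big(\omega\omega^\top+O(|\epsilon_J|+\nu)\big).$$
Integrate $b\Sigma(q)$ along the segment between two queries. Since $|\omega|^2=2$, this proves (a) and (b) for layer $l+1$ with
$$r_{l+1}=2b\,\hat a(1-\hat a)r^3=\Theta(r^3/P).$$
Finally, $Pa_j=1+O(r)$, so every new token is $\bar z+O(r^2)$. This preserves (c). ∎

### A.4 Proof of Theorem 1

Put $A=\sqrt{\log(e/\rho)}$. Call a run *good* if its samples are typical and have distinct signal positions. For $h\ge2$, require also that the four samples of the second batch satisfy
$$|\epsilon^i_{J_{k}}|\le CA\sigma\qquad(i,k\in[4]).\tag{3}$$
The theorem reduces to two deterministic lemmas.

**Lemma 2.** Let $h\ge2$ and $B=4$. There is a schedule of $T=O(\log(2+AP\nu))$ steps such that every good run ends with $\|\delta\|=O(\log P)$ and zero loss on all typical samples. Its first two steps use $\ell$, and the others use a hinge threshold $\mathrm{polylog}(P)/P$. If $AP\nu\le c$, then $T=2$.

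**Lemma 3.** Let $h=1$. For a suitable constant $B$, one step of size $\Theta(P)$ in a good run gives $\|\delta\|=O(1)$ and zero loss on all typical samples.

To deduce the theorem, consider the sampler that uses the true $(y,g)$ in place of the type. By Lemma 1, it agrees with ours as long as the samples are typical. The wait for each required sample is dominated by a geometric variable with success probability $1/9$. Hence $N=O(T+\log(1/\rho))$ draws suffice with probability $1-\rho/4$.

Since $N=O(\log P)$, these draws are typical and have distinct positions except with probability $O(N^2/P)\le\rho/4$. The second batch is selected without reference to its noise, so (3) holds with probability $1-\rho/4$. The stated bounds on $N$, and the condition in (ii), follow from $P\nu=P\sigma+(P\sigma)^2+1/P$.

Only atypical test samples can have positive loss, and $|f|\le C(1+\|\delta\|+\|\epsilon\|)$. The Cauchy–Schwarz inequality gives the bound on the risk. If $\sigma=0$, all samples are typical. ∎

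#### A.4.1 Proof of Lemma 2

Write $b=b_h$, $r=r_{h-1}=O(1/P)$ and $z=z^{(h-1)}$. Set
$$K=(12/b)\log P,\qquad n=e_1-e_2,\qquad\theta=(2,2,-2,-2),\qquad q_g=\theta+e_g.$$
Then
$$|q_g|^2=13,\quad\langle q_3,q_4\rangle=12,\quad\langle q_g,n\rangle=0,\quad\langle\omega,q_g\rangle=3,\quad\langle\omega,n\rangle=y.$$
Note also that $\nu\le3P^{-2\kappa}$ and $A=O(\sqrt{\log P})$. By Lemma 1, the centered tokens $\xi_j=z_j-\bar z$ satisfy
$$\sum_j|\xi_j|^2\le Cr^2,\qquad\xi_j=\hat\xi_j+O\big(r(|\epsilon_j|+|\epsilon_J|+\nu)\big),\qquad\hat\xi_j=r(\mathbf 1_{j=J}-1/P)\,\omega.\tag{4}$$

**The gradient at nearly equal tokens.** Suppose that $\bar Y$ is bounded, that $\sum_j|Y_j-\bar Y|^2\le Cr^2$, and that the same channels are positive at every output of layer $h$. Let $p$ be $s$ with the other channels set to zero. We claim that
$$P\nabla_j\Phi(Y)=\Psi(\bar Y,Y_j-\bar Y)+O(r^2/P),\qquad\Psi(q,\xi)=e^{b\langle\xi,q\rangle}\big(p+b\langle p,\xi\rangle q\big).\tag{5}$$
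Since the centered tokens sum to zero,
$$Pa_{kj}=e^{b\langle Y_j-\bar Y,Y_k\rangle}\big(1+O(r^2/P)\big),$$
and both $w_k-\bar Y$ and $\Sigma_k$ are $O(r^2/P)$. By (F3), $Pp_k=p+O(r^2/P)$. Thus (1) gives
$$P\nabla_j\Phi=P^{-1}\sum_k\Psi(Y_k,Y_j-\bar Y)+O(r^2/P).$$
Expand in the first argument around $\bar Y$. The linear term averages to zero and the remainder to $O(r^2/P)$, which proves (5). We will also use
$$\Psi(q,\xi)=p+b\langle\xi,q\rangle p+b\langle p,\xi\rangle q+O(|\xi|^2).\tag{6}$$

**The first step.** Take step size $32P$. At $\delta=0$ we have $\Phi=\langle s,e_g\rangle+O(1/P)$, so the active types are $(+1,4)$ and $(-1,3)$. These two samples are clean, so $yp=\omega$ for each. Their two vectors $\omega$ add up to $\theta/2$. By (4)–(6), the new prompt $\delta^{(1)}$ and its centered part $\xi'=\delta^{(1)}-\bar\delta^{(1)}$ satisfy
$$\bar\delta^{(1)}=\theta+O(r^2/P),\qquad\sum_j|\xi'_j|^2\le Cr^2.$$
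Moreover, $\xi'_j=o(r)$ outside the signal positions of the first batch.

**The second step.** Index the second batch by $i\in[4]$. Its prompted tokens have means
$$\bar Y^i=\hat q_i+o(1/P),\qquad\hat q_i=q_{g_i}+e^{-b_1}\omega_i/P.$$
Exactly channels 1 and 2 are positive, so now $p=n$. Also $y_i\Phi=(e^{-b_1}+o(1))/P<4/P$, so all four samples are active. With step size $16PK/(br)$, the update is
$$\Delta_j=\frac K{br}\sum_iy_i\Psi(\bar Y^i,\xi^i_j+\xi'_j)+O(Kr/P).$$
The second arguments are centered and $\sum_iy_i=0$. Hence (6) gives $\sum_j\Delta_j=O(Kr)$.

We compare $\Delta_j$ with
$$\hat\Delta_j=\frac K{br}\sum_iy_i\Psi(\hat q_i,\hat\xi^i_j)$$
by three replacements.

- Deleting $\xi'_j$ costs $O(K|\xi'_j|/(rP))$. Indeed, the relevant derivatives are $\partial_\xi\Psi(q_{g_i},0)+O(1/P)$, and their leading terms cancel between the two labels of each background. The cost is $O(K/P)$ everywhere and $o(K/P)$ at $J_1,\dots,J_4$.
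- Replacing $\xi^i_j$ by $\hat\xi^i_j$ costs $O(K\gamma_j)$ by (4), where $\gamma_j=\nu+\sum_i(|\epsilon^i_j|+|\epsilon^i_{J_i}|)$.
- Replacing $\bar Y^i$ by $\hat q_i$ costs $o(K/P)$, because $\partial_q\Psi=O(r)$ at these arguments.

By (6), $\theta+\hat\Delta_j=\delta^\circ_j+O(K/P)$, where
$$\delta^\circ_j=\theta+K\sum_i\mathbf 1_{j=J_i}\,(3y_in+q_{g_i}).$$
We call $J_1,\dots,J_4$ the *sinks* and the other positions the *bulk*. Let $\delta^{(2)}=\delta^{(1)}+\Delta$ and $E=\delta^{(2)}-\delta^\circ$. Then $|E_j|\le CK(\gamma_j+1/P)$. Typicality, (3) and the bound on $\sum_j\Delta_j$ give
$$\|E\|\le CK(\Lambda\nu+1/P),\qquad\sum_i|E_{J_i}|+\frac1P\sum_j|E_j|+\Big|\sum_{j\text{ bulk}}\langle n,E_j\rangle\Big|\le CK(A\nu+1/P).\tag{7}$$
For the last term we used $\sum_j\langle n,E_j\rangle=O(Kr)$ and subtracted the four sinks.

One further cancellation is needed. Let $\Pi$ exchange channels 1 and 2. Then $\Psi(\Pi q,\Pi\xi)=-\Pi\Psi(q,\xi)$. Consequently $\Pi$ exchanges the values of $\hat\Delta$ at the two sinks of each background, and it does the same for $\delta^\circ$. At a sink,
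$$E_j=\theta+\hat\Delta_j-\delta^\circ_j+O(KA\nu)+o(K/P).$$
Since $\Pi q_g=q_g$, we obtain
$$\Big|\sum_{i:\,g_i=g}y_i\langle q_g,E_{J_i}\rangle\Big|\le CKA\nu+o(K/P).\tag{8}$$

**The gradient near $\delta^\circ$.** Let $Y^g_j=e_g+\delta^\circ_j$ and $G^g=\nabla\Phi(Y^g)$. Put $S=5K+2$ and
$$\Gamma'=\begin{cases}1,&h=L,\\ b_{h+1}S^2/2,&h<L,\end{cases}\qquad\Gamma=18bK^2\Gamma'.$$
We show that
$$G^g_j=\frac{\Gamma n+o(1)}P\quad(j\text{ bulk}),\qquad G^g_{J_i}=\frac\Gamma{6K}\big(y_i\mathbf 1_{g_i=g}\,q_g+O(1/K)\big).\tag{9}$$

First compute the forward pass. The weights that we neglect total at most $Pe^{-bK}=P^{-11}$ for each query. They affect activations and gradients by $O(P^{-9})$.

- *Layer $h$.* For the bulk query $q_g$, the inner products with the sinks exceed those with the bulk by $13K$ if $g_i=g$, and by $12K$ otherwise. This query attends equally to the two sinks of background $g$. Its output is $(K+1)q_g$ and its covariance is $9K^2nn^\top$. A sink query attends to itself, since its own inner product is $31K^2+O(K)$ and all others are at most $30K^2+O(K)$. After the ReLU, the bulk tokens are $(2K+2)(e_1+e_2)$ and the sinks are $Se_{y_i}$.
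- *Layer $h+1$.* Since $S-(4K+4)=K-2$, a bulk query attends equally to the four sinks. Its output is $\frac S2(e_1+e_2)$ and its covariance is $\frac{S^2}4nn^\top$. A sink attends to the two sinks of its label and keeps its value.
- *Later layers.* Bulk queries attend uniformly, with covariance $O(K^2/P)$. Sinks behave as in layer $h+1$. No token changes.

Now apply (1) backwards. By (F2) we may ignore channels 3 and 4, and start from the gradient $n/P$ at every token. Through the layers after $h+1$, the bulk gradients remain $(n+O(K^2/P))/P$ and the sink gradients are $O(K^2/P)$.

In layer $h+1$ no query attends to the bulk, so only the query term of (1) contributes at a bulk position. The gradient at the output of layer $h$ is therefore $(\Gamma'n+O(K^4/P))/P$ on the bulk and $O(\Gamma')$ on the sinks. This also holds when $h=L$.

In layer $h$, the query term gives $PG^g_j=9bK^2nn^\top\Gamma'n+o(1)=\Gamma n+o(1)$ on the bulk. At a sink with $g_i=g$, the key terms of the bulk queries sum to
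$$\tfrac12b\Gamma'\langle n,3Ky_in\rangle q_g+o(1)=3bK\Gamma'y_iq_g+o(1).$$
All remaining terms at any sink sum to $O(\Gamma')$. This proves (9).

At $Y^g$, every pre-activation of layer $h$ has absolute value at least 1. By (F2) and (F4), $\Phi$ is smooth on the ball $\|Y-Y^g\|\le P^{-\kappa}$, and on this ball
$$\sum_j|\nabla_j\Phi(Y)-G^g_j|\le K^C\|Y-Y^g\|=o(1).\tag{10}$$
Moreover $\Phi(Y^g)=0$, because $\Pi$ permutes the tokens of $Y^g$ and changes the sign of the output.

**Margin and offset.** Define
$$u_g(\delta)=\Phi\big((e_g+\delta_j)_j\big),\qquad M=\Gamma e^{-b_1}/P.$$
Suppose $\|\delta-\delta^\circ\|\le P^{-\kappa}/2$. For every typical sample, whatever its signal position, Lemma 1(c), (9) and (10) give
$$\Phi(z+\delta)=u_g(\delta)+\Gamma\langle n,\bar z\rangle+O\big(\Gamma/(KP)\big)=u_g(\delta)+yM(1+o(1)).\tag{11}$$
By (7), $\|E\|=o(P^{-\kappa})$, so this applies to $\delta^{(2)}$. By (10),
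$$u_g(\delta^{(2)})=\sum_j\langle G^g_j,E_j\rangle+O(K^C\|E\|^2).$$
The remainder is $o(\nu+1/P)$, because $K^C\Lambda^2\nu=o(1)$. Insert (9), bound the leading sink terms by (8), and bound all other terms by (7). For some constant $C_1$, this gives
$$|u_g(\delta^{(2)})|\le C_1\Gamma A\nu+o(M).\tag{12}$$

**Removing the offset.** Let $T\ge2$ be the least integer with
$$\tfrac23M(4/3)^{T-2}\ge C_1\Gamma A\nu+M/3.$$
Then $T=O(\log(2+AP\nu))$, and $T=2$ if $AP\nu$ is small enough. Put $U_t=\frac23M(4/3)^{T-t}$. For $2\le t<T$, update $\delta^{(t)}$ using the hinge threshold $M/8$ and the step size
$$\eta_t=\frac{144K^2U_t}{13\Gamma^2}.$$
By (9) and (10), this step moves the prompt by $O(KU_t/\Gamma)$. These distances sum to $O(K(A\nu+1/P))=o(P^{-\kappa})$. By induction, (10) and (11) therefore hold throughout.

We claim that $|u_g(\delta^{(t)})|\le U_t$ for both backgrounds. For $t=2$ this follows from (12). Assume it for some $t<T$. By (11), a sample is active exactly when $yu_g<-(1/2+o(1))M$. So for background $g$, only the sample with $y=-\mathrm{sign}(u_g)$ can be active, and it is active whenever $|u_g|\ge0.6M$. From (9),
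$$\sum_j\langle G^g_j,G^{g'}_j\rangle=\frac{\Gamma^2}{36K^2}\big(26\cdot\mathbf 1_{g=g'}+o(1)\big).$$
Together with (10), this shows that an active sample changes its own offset by $yU_t/2+o(U_t)$ and the other offset by $o(U_t)$. Since $U_{t+1}=\frac34U_t\ge\frac23M$,
$$|u_g(\delta^{(t+1)})|\le\max\{U_t/2,\ 0.6M\}+o(U_t)\le U_{t+1}.$$
This proves the claim.

At the end $|u_g|\le2M/3$. By (11), every typical sample has $yf\ge M/16>1/P$. Finally, $\|\delta^{(T)}\|=O(K)$. ∎

#### A.4.2 Proof of Lemma 3

We first compute the gradient at $\delta=0$ under the weaker assumption $\|\epsilon\|\le\tau$, where $1/P\le\tau=o(1)$. Let $\chi_i$ be the fraction of tokens $k$ with $\langle v_i,w_k\rangle>0$, and put $\chi_{-1}=\chi_2$.

Here $w_k=v_g+O(\tau)$, so the active samples are those with $(y,g)=(+1,4)$ or $(-1,3)$. For $j\ne J$, each of $Pa_{kj}-1$, $x_j-w_k$ and $\Sigma_j$ is $O(\tau)$. For $j=J$ they are bounded. By (1) and (F3), an active sample satisfies
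$$Py\nabla_j\Phi=\chi_yv_y-\chi_{-y}v_{-y}-v_g+O(\tau+\mathbf 1_{j=J}).\tag{13}$$

For a typical clean sample, take $\tau=\sigma\Lambda+1/P$, so that $P\tau^2=o(1)$. Then $\chi_y=1$ and $\chi_{-y}=0$. The outputs of layer 1 lie within $O(1/P)$ of each other, and $\Sigma_k=O(1/P)$. Hence the summed form of (1) gives
$$y\sum_j\nabla_j\Phi=v_y-v_g+O(1/P).\tag{14}$$

Let $\mu$ be a large constant. Below, $c$ and $C$ do not depend on $\mu$. Take $B=4\lceil\mu^2\rceil$ and $\eta=16\mu P$, and let $\mathcal J$ be the set of signal positions of the batch. By (13) and (14),
$$\delta_j=\theta+O\big(\mu(\tau+\mathbf 1_{j\in\mathcal J}/B)\big),\qquad\bar\delta=\theta+O(\mu/P),\qquad\theta=\mu(v_1+v_2-v_3-v_4).$$
For a typical test sample, put $D_j=\delta_j-\theta+\epsilon_j$. For large $P$,
$$\|D\|\le C/\mu,\qquad\Big|\sum_{j\ne J}D_j\Big|\le C\mu,\qquad\sum_j|D_j|^2\le C.$$

Every prompted query is $Y_k=\theta+O(1)$. So for $j\ne J$,
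$$\langle Y_J-Y_j,Y_k\rangle=\mu(2+\zeta)+O(1),$$
and therefore $a_{kJ}\ge ce^{b_1\mu}/P$. The weights of the keys $j\ne J$ are proportional to $e^{b_1\langle D_j,Y_k\rangle}=1+O(\mu|D_j|)$, and these factors are bounded below. The corresponding weighted mean of the $D_j$ is thus $O(\mu/P)$. Hence
$$w_k=\theta+a_{kJ}(v_y+D_J)+(1-a_{kJ})v_g+O(\mu/P).$$
For large $\mu$, channels 1 and 2 have positive pre-activations and channels 3 and 4 have negative ones. Consequently
$$y\langle s,z^{(1)}_k\rangle\ge a_{kJ}/2-C\mu/P\ge(ce^{b_1\mu}-C\mu)/P\ge4/P.$$
Later layers only form convex combinations, so $yf\ge1/P$. ∎

### A.5 Proof of Theorem 2

**Part (i).** Set $\mu=16\log P/(b_1(1+\zeta))$ and $\tau=c_0/\mu$, where $c_0$ is a small constant. Define
$$W=\mathbf 1\{(y,g)\in\{(+1,4),(-1,3)\}\}\,(\chi_yv_y-\chi_{-y}v_{-y}-v_g).$$
The four pairs $(y,g)$ are related by orthogonal symmetries of the data. Therefore
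$$\mathbb EW=\alpha(v_1+v_2)-\tfrac14(v_3+v_4),\qquad\alpha=\tfrac14\mathbb E[\chi_y-\chi_{-y}].$$

We show that $\alpha\ge-1/P$. Condition on $(y,g,J)$. Reflecting all tokens in the hyperplane $v_{-y}^\perp$ preserves their law and negates $\langle v_{-y},w_k\rangle$. So $\mathbb E\chi_{-y}\le1/2$. Next fix $k\ne J$ and reflect only the background tokens in $v_y^\perp$. This preserves their law and their relative attention weights for query $k$. The $v_y$-component of their weighted mean is therefore nonnegative with probability at least $1/2$. Also $\langle v_y,x_J\rangle>0$ except with probability $o(1/P)$. Hence $\mathbb E\chi_y\ge1/2-1/P$, as required.

Take $B=\lceil C\tau^{-2}\log(2/\rho)\rceil$ and $\eta=4\mu P$. A sample has $\|\epsilon\|>\tau$ with probability at most $\exp(-c/(\sigma\log P)^2)$. With probability at least $1-\rho$, three events hold together:

- all training samples have $\|\epsilon\|\le\tau$;
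- their signal positions are distinct;
- the batch average of $W$ is within $\tau$ of $\mathbb EW$, by Hoeffding's inequality.

Then (13) gives $\delta_j=\mu\,\mathbb EW+O(c_0)$ for all $j$. For a test sample with $\|\epsilon\|\le\tau$, every $k$ and every $j\ne J$,
$$\langle Y_J-Y_j,Y_k\rangle\ge\mu\Big(\alpha+\frac{1+\zeta}4-Cc_0\Big)-C\ge\frac{\mu(1+\zeta)}8=\frac{2\log P}{b_1}.$$
Thus $a_{kJ}\ge1-1/P$. For small $c_0$, each $w_k$ is within $0.1$ of $\mu\,\mathbb EW+v_y$. After the ReLU, channels 3 and 4 vanish. Since $\mu\alpha\ge-o(1)$, channel $e_y$ is at least $\mu\alpha+0.9$ and channel $e_{-y}$ is at most $\mu\alpha+0.1$. Later layers preserve this gap, so $yf\ge1/5$. The bound on the risk follows from the Cauchy–Schwarz inequality, as in Appendix A.4.

**Part (ii).** Let $\mathcal E$ be the event that channels 1 and 2 of $z^{(1)}$ vanish at every token. With probability $1-o(1)$, formula (2) applies and gives $w_k=v_g+\tilde\epsilon+O(1/P)$ for all $k$, with a constant depending on $\sigma_0$. The variables $P\langle v_1,\tilde\epsilon\rangle$ and $P\langle v_2,\tilde\epsilon\rangle$ are independent centered Gaussians of variance at least $\sigma_0^2$. Both lie below any fixed negative number with probability bounded away from zero. Hence $\Pr(\mathcal E)\ge2c(\sigma_0)>0$.

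Let $Q$ be the reflection that exchanges $v_1$ and $v_2$ and fixes their orthogonal complement. The map $(x,y)\mapsto(Qx,-y)$ preserves the data law and exchanges channels 1 and 2 of $z^{(1)}$. It therefore preserves $\mathcal E$, and on $\mathcal E$ it leaves $z^{(1)}$ unchanged while flipping the label. Every classifier based on $z^{(1)}$ thus has error at least $\Pr(\mathcal E)/2$.

**Part (iii).** The typical samples with $yf\ge m$ form a set of probability greater than $1/2$. This set meets its image under $(x,y)\mapsto(Qx,-y)$. So there are two typical samples with the same background and opposite labels whose outputs differ by at least $2m$. By Lemma 1(c), their inputs to layer $h$ differ by $O(1/P)$. All tokens from there on have norm $O(1+\|\delta\|)$. By (F4), each of the remaining $L-h+1$ layers expands distances by a factor of at most $C(1+\|\delta\|)^2$. This proves the bound. ∎
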